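\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proc}[theorem]{Procedure}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\NN{{\mathcal{N}}}
\def\V{{\mathcal{V}}}
\def\B{{\mathcal{B}}}
\def\RC{{\mathcal{R}}}
\def\d{{\mathrm{d}}}
\def\Id{{\mathrm{Id}}}
\def\Cov{{\mathrm{Cov}}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf A Complete Procedure for Strict Lower Bounds on\\
Derivatives of Costa's Differential Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The derivatives of Costa's differential entropy $H(X_t)$ are integrals of differential forms in the density of $X_t$. Lower bounds for them are usually sought by integration by parts and semidefinite programming, with no guarantee of success. We give a procedure that has such a guarantee, for every order $m\ge2$ and dimension $n$, with or without the log-concave condition. Given a form with rational coefficients, it computes to any accuracy the best constant in the comparison with a fixed coercive form of the same order. It therefore refutes every false inequality of this type and proves every strict one, meaning one that stays true under small changes of its coefficients. Inequalities that are true but not strict are left undecided. For forms given by the same index contractions in all dimensions, the best constant in dimension $k$ is within $O(1/k)$ of the dimension-free constant, which is thus computable too. Finally, whenever $(-1)^{m+1}(\d^m/\d t^m)H(X_t)\ge0$ is strict, the best factor in the Gaussian lower bound suggested by Guo, Yuan and Gao is computable. These are results on computability; the procedure is far too large to run.
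\end{abstract}

\section{Introduction}

Costa's form of the entropy power inequality~\cite{Costa} is a bound on the second derivative of entropy under added Gaussian noise, and much work has gone into its analogues of higher order.

Let $X$ be a random vector in $\R^n$, let $\gamma_t$ be the density of $N(0,t\,\Id)$, and let $X_t=X+Z_t$, where $Z_t$ has density $\gamma_t$ and is independent of $X$. We write $p_t$ for the density of $X_t$ and $H(X_t)=-\int p_t\log p_t$. The first derivative of $H(X_t)$ is $\frac12\int|\nabla p_t|^2/p_t$, which makes sense for every $X$ and $t>0$. Cheng and Geng~\cite{CG} asked whether
\[
C_1(m,n):\qquad (-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t)\ge0 .
\]
A sharper question compares this derivative with its value for Gaussian $X$:
\begin{equation}\label{eq-A}
(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t)\ge A\,\frac{n(m-1)!}{2(\sigma^2+t)^m}
\qquad\text{whenever }\Cov(X_t)=(\sigma^2+t)\Id .
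\end{equation}
The case $A=1$ is McKean's conjecture $C_2(m,n)$~\cite{McKean}. The case $A=1/n$ is the conjecture $C_3(m,n)$ of Guo, Yuan and Gao~\cite{GYG}, who also suggested that the true bound carries a factor depending on $n$. We denote the largest factor for which \eqref{eq-A} holds by $A(m,n)$. Each question is posed in two classes: the \emph{unrestricted class} of all $p_t$, and the \emph{log-concave class} of those $p_t$ that are log-concave.

The answers depend on $m$, $n$ and the class. In the unrestricted class, $C_1(m,1)$ holds for $m\le4$~\cite{CG} and $C_1(3,n)$ holds for $n\le4$~\cite{GYG0}. In the log-concave class, positive results up to order five were obtained in~\cite{Toscani,ZAG,GYG,Wang}. On the other hand, Gu and Sellke~\cite{GS} disproved $C_1(5,1)$ and showed that $C_1$ fails at some order in the log-concave class. Further counterexamples are given in~\cite{Zou1,Zou2}. So one needs a way to settle each case.

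The standard method, developed in~\cite{ZAG,GYG0,GYG} and, for other evolution equations, in~\cite{JM}, looks for a sum of squares modulo integration by parts and log-concavity constraints. When the search fails, nothing follows. Guo, Yuan and Gao report several such failures, including $C_1(4,2)$, and they end~\cite{GYG} by asking for a complete way to find their certificates and for more constraints. Certificates with denominators have since been used in~\cite{AH}, again without a guarantee. For general variational problems, pointwise relaxations of this kind are known to be sharp in special situations and not sharp in others~\cite{CBFG,FT}.

We address the question behind these requests: is there any procedure that is certain to find a proof?

As in~\cite{GYG}, a \emph{differential form of order $2m$} is a real linear combination $E$ of monomials $\prod_{i=1}^{2m}\partial^{\alpha_i}p$ with $\sum_i|\alpha_i|=2m$. Put
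\[
I_E(p)=\int_{\R^n}\frac{E}{p^{2m-1}}\,\d x .
\]
We call $E$ \emph{valid} in a class if $I_E(p_t)\ge0$ for all $p_t$ in the class. We call it \emph{strictly valid} if all forms of order $2m$ with nearby coefficients are valid. The heat equation gives a rational form $E_{1,m,n}$ whose integral is $(-1)^{m+1}(\d^m/\d t^m)H(X_t)$~\cite{GYG0,GYG}. Thus $C_1(m,n)$ says that $E_{1,m,n}$ is valid.

To measure the margin in an inequality, we use the form $E_*$ with integral
\begin{equation}\label{eq-star}
I_*(p)=\int_{\R^n}p\;\E\big[(\partial_g^m\log p)^2+(\partial_g\log p)^{2m}\big]\,\d x ,
\end{equation}
where $\partial_g$ is the derivative along a standard Gaussian vector $g$. It has integer coefficients. Define
\[
\lambda_n(E)=\inf\{I_E(p_t)/I_*(p_t):\ p_t\text{ in the class}\}.
\]
By Lemma~\ref{lm-normal}, every $|I_E|$ is bounded by a multiple of $I_*$. Hence $\lambda_n(E)$ is finite, $E$ is valid exactly when $\lambda_n(E)\ge0$, and $E$ is strictly valid exactly when $\lambda_n(E)>0$.

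\begin{theorem}\label{th-main}
There is an algorithm that takes $m\ge2$, $n\ge1$, one of the two classes, a rational form $E$ of order $2m$ and a rational $\eps>0$, and returns $\lambda_n(E)$ with error at most $\eps$. Consequently, one procedure proves every strictly valid rational form and refutes every rational form that is not valid.
\end{theorem}

The next result treats all dimensions together. A \emph{contraction form} is a linear combination, with coefficients independent of $n$, of sums over $a_1,\dots,a_m\in\{1,\dots,n\}$ of a monomial in which each of $\partial_{a_1},\dots,\partial_{a_m}$ occurs twice. Both $E_{1,m,n}$ and $E_*$ are contraction forms.

\begin{theorem}\label{th-dim}
Let $E$ be a contraction form of order $2m\ge4$. In either class,
\[
0\le\lambda_k(E)-\lambda_n(E)\le C(E)/k\qquad(1\le k\le n).
\]
If $E$ is rational, then $C(E)$ can be computed from $E$, and $\lambda_\infty(E)=\inf_n\lambda_n(E)$ can be computed to any accuracy.
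\end{theorem}

The rate $1/k$ cannot be improved in general (Section~\ref{sec-ex}). The last result concerns \eqref{eq-A}, which is not an inequality between differential forms because of its covariance constraint.

\begin{theorem}\label{th-A}
In either class, there is an algorithm that computes $A(m,n)$ to any accuracy for every $m\ge2$ and $n\ge1$ such that $E_{1,m,n}$ is strictly valid in that class.
\end{theorem}

Table~\ref{tab} lists the consequences for the three conjectures. Gaussian densities show that $A(m,n)\le1$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Problem & Hypothesis & Outcome\\
\hline
$C_1(m,n)$ & $\lambda\ne0$ & decided\\
$C_2(m,n)$ & $\lambda>0$ & refuted if false; otherwise \eqref{eq-A} proved for any $A<1$\\
$C_3(m,n)$ & $\lambda>0$, $A(m,n)\ne1/n$ & decided\\
\hline
\end{tabular}
\caption{Guarantees in either class, with $\lambda=\lambda_n(E_{1,m,n})$}
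\label{tab}
\end{table}

Upper bounds for $\lambda_n(E)$ come from trying densities. Lower bounds are the difficulty, because a nearly extremal density may spread its contribution over arbitrarily many heights and length scales. Our procedure has three ingredients. First, we cut the density into layers in which $\log p_t$ has bounded range. Second, we run the heat flow on each layer and cut it into blocks of scales, and each block into cubes. The pieces lie in a compact family, and the total error is a small multiple of $I_*$. Third, we check the compact family on a finite net. Cutting into cubes destroys log-concavity. We repair this with a dichotomy: on each cube, either the inequality reduces to its quadratic part, or a log-concave cutoff has an affordable cost.

Several ideas are borrowed. The splitting into scales is in the spirit of paralinearization~\cite{Bony} and profile decompositions~\cite{Gerard}. Periodic profiles under a wide Gaussian serve as test densities in~\cite{Zou1,AH}. Theorem~\ref{th-dim} uses random restrictions, as in the dimension reduction of~\cite{GKR}, and the collision count of~\cite{DF}.

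Section 2 describes the procedure and proves Theorem~\ref{th-main}, apart from the main estimate, which is proved in Section 3. Sections 4 and 5 prove Theorems~\ref{th-dim} and~\ref{th-A}. Section 6 concludes.

\section{Proof Procedure}

\subsection{Notations}

Fix $m\ge2$, $n\ge1$, a form $E$ and a class. For an auxiliary nonnegative function, ``in the class'' means ``log-concave'' in the log-concave case and imposes nothing in the unrestricted case. We use the fact that products and convolutions of log-concave functions are log-concave.

The letter $C$ denotes constants that can be computed from $m$, $n$ and a bound on the coefficients of $E$. Further dependence, also computable, is shown by subscripts. The constants arise from classical inequalities with explicit constants and from derivatives of explicit cutoffs.

The tensor of $j$th derivatives of $f$ is $\nabla^jf$, and $|\nabla^jf|$ is its Euclidean norm. The \emph{total order} of a product of derivatives is the sum of their orders. The Fourier transform is unitary. Put
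\[
N(f)=\sum_{j=1}^m|\nabla^jf|^{2m/j},\qquad \NN(q)=\int_{\{q>0\}}q\,N(\log q).
\]
A function $q\ge0$ is \emph{admissible} if it is smooth and integrable and $\NN(q)<\infty$.

For Schwartz functions, the Gagliardo--Nirenberg inequality~\cite{Nirenberg} states that
\begin{equation}\label{eq-GN}
\|\nabla^jf\|_{2k/j}\le C_k\|f\|_\infty^{1-j/k}\|\nabla^kf\|_2^{j/k}\qquad(1\le j\le k).
\end{equation}
If $1\le j_i\le k$ and $\sum_ij_i=2k$, H\"older's inequality then gives
\begin{equation}\label{eq-prod}
\int\prod_i|\nabla^{j_i}f_i|\le C_k\prod_i\|f_i\|_\infty^{1-j_i/k}\|\nabla^kf_i\|_2^{j_i/k}.
\end{equation}

We need truncations that preserve log-concavity. Fix two explicit concave nondecreasing functions $\tau_+$ and $\tau_-$. The function $\tau_+$ is smooth on $\R$, equals $s$ for $s\le0$, and is constant for $s\ge1$. The function $\tau_-$ is smooth on $(-1,\infty)$, equals $s$ for $s\ge0$, equals a constant minus $1/(1+s)$ near $-1$, and is $-\infty$ for $s\le-1$. For an integer $L\ge1$, let
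\[
T_L(s)=\begin{cases}-L+\tau_-(s+L),&s\le0,\\ L+\tau_+(s-L),&s\ge0,\end{cases}
\qquad
\Xi_L(r)=\begin{cases}e^{T_L(\log r)},&r>0,\\0,&r\le0.\end{cases}
\]
Then $\Xi_L$ is smooth and nondecreasing. It vanishes for $r\le r_0:=e^{-L-1}$, equals $r$ on $[e^{-L},e^L]$, and is constant for $r\ge e^{L+1}$. Moreover $\Xi_L(r)\le r$ for $r\ge0$, and $\Xi_L\circ\Xi_{L+1}=\Xi_L$. If $v$ is log-concave, so is $\Xi_L(v)$. The product of $e^{T_L}$ with any polynomial in $T_L',T_L'',\dots$ extends by zero to a smooth function on $\R$.

For an integer $\ell\ge4$, let $K=[0,\ell]^n$ and
\[
\chi(x)=\prod_{i=1}^n\chi_0(x_i)\chi_0(\ell-x_i),\qquad \chi_0(s)=e^{T_1(4s-2)-T_1(2)} .
\]
The function $\chi$ is smooth, log-concave, supported in $K$, and equal to $1$ on $[1,\ell-1]^n$. Its derivatives and $\chi N(\log\chi)$ are bounded independently of $\ell$.

\subsection{The proof procedure}

The procedure has four steps. We state a lemma for each and prove the lemmas afterwards.

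Step 1 puts the inequality in a normal form and enlarges the supply of test functions.

\begin{lemma}\label{lm-normal}
\begin{enumerate}
\item[(a)] One can compute a polynomial $F(u)$ in the $\partial^\alpha u$, $1\le|\alpha|\le m$, all of whose monomials have total order $2m$, such that $I_E(p_t)=\int p_tF(\log p_t)$. In particular $|F(u)|\le CN(u)$.
\item[(b)] $\NN(p_t)\le C I_*(p_t)$, with a constant depending only on $m$.
\item[(c)] For any such $F$ and admissible $q$, put $I(q)=\int_{\{q>0\}}qF(\log q)$. Then $I(q*\gamma_t)\to I(q)$ as $t\to0$. Hence, if $E$ is valid, $I(q)\ge0$ for every admissible $q$ in the class.
\end{enumerate}
\end{lemma}

Each monomial of $F$ has at least two factors. Those with exactly two make up a quadratic form $Q(\nabla^mu)$.

Step 2 passes to bounded functions. By the chain rule,
\[
\Xi_L(v)\,F(\log\Xi_L(v))=G(v;v),\qquad\text{where}\quad G(r;f)=\sum_\beta\phi_\beta(r)\,\Pi_\beta(f).
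\]
Here the $\Pi_\beta(f)$ are monomials of total order $2m$ in the $\partial^\alpha f$, $1\le|\alpha|\le m$, and the $\phi_\beta$ are smooth functions on $\R$ supported in $[r_0,e^{L+1}]$. The terms of $G(r;f)$ with two factors add up to $\phi(r)Q(\nabla^mf)$, where $\phi=(\Xi_L')^2/\Xi_L\ge0$. Define
\[
J(v)=\int G(v;v),\qquad
\V_L=\{v\in C_c^\infty(\R^n):\ 0\le v\le e^{L+2},\ v\text{ in the class}\}.
\]

\begin{lemma}\label{lm-level}
If $J(v)\ge-\delta\|\nabla^mv\|_2^2$ for all $v\in\V_L$, then $\lambda_n(E)\ge-C/L-C_L\delta$.
\end{lemma}

Step 3, which is the main one, passes from $\V_L$ to a compact family.

\begin{define}\label{def-test}
In the unrestricted class, the \emph{test} with parameters $(L,\ell,D,\eta)$ is the statement
\begin{equation}\label{eq-testU}
\int_KG(c+f;f)\ge-\eta\|f\|_{C^{m+1}}^2
\end{equation}
for all $c\in[-D,D]$ and all smooth $\ell\Z^n$-periodic $f$ with $\|f\|_{C^{m+1}}\le D$.

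In the log-concave class, the test is the statement
\begin{equation}\label{eq-testL}
Q(\xi^{\otimes m})\ge0\quad\text{and}\quad I\big(\chi\,\Xi_L(e^w)\big)\ge-\eta
\end{equation}
for all $\xi\in\R^n$ and all smooth concave $w$ on $K$ with $\|w\|_{C^{m+1}(K)}\le D$.
\end{define}

\begin{lemma}\label{lm-scale}
Given $L$ and $\delta>0$, one can compute $\ell$, $D$, $\eta>0$ and $M\ge2$ with the following property. If the test $(L,\ell,D,\eta)$ holds, then every $v\in\V_L$ satisfies
\begin{equation}\label{eq-scale1}
J(v)\ge-\delta\|\nabla^mv\|_2^2 ,
\end{equation}
and for every $v\in\V_L$ and $t_*>0$ there is $\theta\in[t_*/M,t_*]$ with
\begin{equation}\label{eq-scale2}
J(v*\gamma_\theta)\le J(v)+\delta\|\nabla^mv\|_2^2 .
\end{equation}
\end{lemma}

Step 4 checks the test.

\begin{lemma}\label{lm-finite}
If $E$ is valid, then every test holds. For rational $E$ and rational parameters with $\eta>0$, a finite computation proves either that the test holds or that $E$ is not valid.
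\end{lemma}

\begin{proc}\label{proc}
Input: a rational form $E$, a class, and a rational $\eps>0$.

Output: a proof that $\lambda_n(E)<0$, or a proof that $\lambda_n(E)\ge-\eps$.

{\bf S1}. Compute $F$ by Lemma~\ref{lm-normal}.

{\bf S2}. Choose $L$, and then $\delta$, so that $C/L+C_L\delta\le\eps$ in Lemma~\ref{lm-level}.

{\bf S3}. Compute $\ell,D,\eta$ by Lemma~\ref{lm-scale}.

{\bf S4}. Run the computation of Lemma~\ref{lm-finite}. If it shows that $E$ is not valid, return $\lambda_n(E)<0$. Otherwise return $\lambda_n(E)\ge-\eps$.
\end{proc}

\begin{proof}[Proof of Theorem~\ref{th-main}]
By the four lemmas, Procedure~\ref{proc} terminates and its answer is correct. Applied to $E-rE_*$, it proves $\lambda_n(E)<r$ or $\lambda_n(E)\ge r-\eps$. Lemma~\ref{lm-normal} gives $|\lambda_n(E)|\le C$. Start at a rational $r\le-C$, where the first answer is impossible, and increase $r$ in steps of $\eps$. The first answer must occur once $r>C+\eps$. If it occurs for the first time at $r+\eps$, then $r-\eps\le\lambda_n(E)<r+\eps$. Repeating this with $\eps=1,\frac12,\frac14,\dots$ determines the sign of $\lambda_n(E)$ whenever it is nonzero.
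\end{proof}

\subsection{Proof of Lemma~\ref{lm-normal}}

Write $p=p_t$ and $u=\log p$. The ratio $(\partial^\alpha p/p)(X_t)$ is the conditional expectation of a polynomial in $Z_t$ given $X_t$. So these ratios, and all derivatives of $u$, have moments of every order under $p$. The integrations by parts below therefore have no boundary terms.

(a) The quotient $E/p^{2m}$ is a polynomial of total order $2m$ in the derivatives of $u$. Suppose that a monomial has a factor of order $k>m$. Integrating by parts once lowers this order to $k-1$, and the other factors then have total order $2m-k+1\le m$. Repeating this gives $F$. The bound on $F$ follows from $|\nabla^ju|\le N(u)^{j/2m}$.

(b) Fix $g\ne0$. Let $u_j=\partial_g^ju$, and let $x_j$ be the norm of $u_j$ in $L^{2m/j}(p)$. For $2\le j\le m-1$ and $s=2m/j$,
\[
x_j^s=-\int p\,u_{j-1}|u_j|^{s-2}\big((s-1)u_{j+1}+u_1u_j\big).
\]
H\"older's inequality gives $x_j^2\le m\,x_{j-1}(x_{j+1}+x_1x_j)$. Rescale $g$ so that $x_1^{2m}+x_m^2=1$, and put $y_j=\max(1,x_j)$. Then $y_1=y_m=1$ and $y_j^2\le m\,y_{j-1}(y_{j+1}+y_j)$. The ratios $\rho_j=y_j/y_{j-1}$ satisfy $\rho_m\le1$ and $\rho_j\le m(\rho_{j+1}+1)$. So all $\rho_j$, and hence all $x_j$, are bounded in terms of $m$. Undoing the rescaling, we get
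\[
\int p\,|\partial_g^ju|^{2m/j}\le C\int p\,\big[(\partial_g^mu)^2+(\partial_gu)^{2m}\big].
\]
Now average over Gaussian $g$. The Hermite component of degree $j$ of the polynomial $g\mapsto\partial_g^ju$ has second moment $j!\,|\nabla^ju|^2$. Hence $\E|\partial_g^ju|^{2m/j}\ge|\nabla^ju|^{2m/j}$, which proves (b).

(c) Let $h=qN(\log q)$ on $\{q>0\}$ and $h=0$ elsewhere, so that $h\in L^1$. The derivatives of $q$ vanish almost everywhere on $\{q=0\}$. On $\{q>0\}$ we have $q|\partial^\alpha q/q|^{2m/|\alpha|}\le Ch$ for $1\le|\alpha|\le m$. In particular these derivatives are integrable. For $q_t=q*\gamma_t$, Jensen's inequality gives $q_t|\partial^\alpha q_t/q_t|^{2m/|\alpha|}\le C\,h*\gamma_t$, and therefore
\[
|q_tF(\log q_t)|\le C\,h*\gamma_t .
\]
As $t\to0$, $h*\gamma_t\to h$ in $L^1$ and almost everywhere. Thus $q_tF(\log q_t)$ tends to $0$ almost everywhere on $\{q=0\}$, and it tends to $qF(\log q)$ on $\{q>0\}$. The generalized dominated convergence theorem gives $I(q_t)\to I(q)$. The last assertion follows because $I$ is homogeneous of degree one and $q_t$ is in the class. \qed

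\subsection{Proof of Lemma~\ref{lm-level}}

Let $p=p_t=e^u$ be in the class. For $h\in\R$ put $v^h=\Xi_{L+1}(e^{-h}p)$. Since $p$ tends to zero at infinity, $v^h\in\V_L$. We have
\[
e^hG(v^h;v^h)=e^{h+T_L(u-h)}F\big(T_L(u-h)\big).
\]
This equals $pF(u)$ where $|u-h|\le L$, and it vanishes where $|u-h|\ge L+1$. Elsewhere its absolute value is at most $CpN(u)$. The constant is independent of $L$, because the two ends of $T_L$ are translates of fixed profiles. Integrating in $h$ and $x$ gives
\[
\Big|\int_\R e^hJ(v^h)\,\d h-2L\,I(p)\Big|\le C\NN(p).
\]
Also $e^h|\nabla^mv^h|^2\le C_L\,pN(u)\mathbf 1_{\{|u-h|\le L+2\}}$, so $\int e^h\|\nabla^mv^h\|_2^2\,\d h\le C_L\NN(p)$. The hypothesis now yields $2L\,I(p)\ge-(C+C_L\delta)\NN(p)$. Apply Lemma~\ref{lm-normal}(b). \qed

\subsection{Proof of Lemma~\ref{lm-finite}}\label{sec-finite}

We first show that a negative value of any left side in Definition~\ref{def-test} disproves validity. No bound on $c$, $f$ or $w$ is needed for this.

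For \eqref{eq-testU}, let $q_R=\Xi_L(c+f)e^{-|x|^2/R^2}$, which is admissible. The terms in the integrand of $I(q_R)$ that contain a derivative of $|x|^2/R^2$ contribute $O(R^{n-1})$. By periodicity, $R^{-n}I(q_R)$ tends to a positive multiple of $\int_KG(c+f;f)$ as $R\to\infty$. Now use Lemma~\ref{lm-normal}(c).

For the second inequality in \eqref{eq-testL}, the function $\chi\,\Xi_L(e^w)$ is itself admissible and log-concave.

For the first, let $|\xi|=1$ and let $\omega$ be concave with $0\ne\omega''\in C_c^\infty(\R)$. Consider the concave functions
\[
u_s(x)=-|x|^2/2+s\,\omega(\xi\cdot x/s),\qquad 0<s<1 .
\]
Outside a slab of width $O(s)$, the contribution to $I(e^{u_s})$ is $O(1)$. Inside the slab, a monomial of $F$ with $r$ factors contributes $O(s^{r+1-2m})$. Since $m\ge2$, only the monomials with two factors survive in the limit of $s^{2m-3}I(e^{u_s})$ as $s\to0$. That limit is a positive multiple of $Q(\xi^{\otimes m})\int(\omega^{(m)})^2$.

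This proves the first assertion of the lemma. We turn to the computation.

In the unrestricted class, write $f=sf_0$ with $\|f_0\|_{C^{m+1}}=1$ and $0<s\le D$. The test says that
\[
\Phi(c,s,f_0)=s^{-2}\int_KG(c+sf_0;sf_0)\ge-\eta .
\]
Every $\Pi_\beta$ has at least two factors. So $\Phi$ is Lipschitz, with a computable constant, on bounded sets of triples $(c,s,f_0)$, where $f_0$ is measured in $C^m$. Fej\'er means approximate the unit ball of $C^{m+1}$ in the $C^m$ norm at a computable rate. Rounding their coefficients, and rounding $c$ and $s$ with $s$ kept positive, gives a computable finite net of any mesh.

In the log-concave class, the first inequality in \eqref{eq-testL} is decidable by Tarski's algorithm~\cite{Tarski}. The functional $\Phi(w)=I(\chi\,\Xi_L(e^w))$ is the integral over $K$ of an explicit smooth function of $x,w,\dots,\nabla^mw$. So it has a computable Lipschitz constant on bounded subsets of $C^m(K)$. Bernstein polynomials approximate the ball of $C^{m+1}(K)$ in the $C^m$ norm at a computable rate. After rounding their coefficients, we restore concavity by subtracting a small multiple of $|x|^2$. Concavity of a rational polynomial on $K$ is decidable. We thus obtain a computable finite net of concave polynomials, of any mesh.

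In either class, choose the net so that each value of $\Phi$ in the test is within $\eta/3$ of its value at a net point. Compute the values on the net with error at most $\eta/3$. If a computed value is less than $-\eta/3$, the true value is negative and $E$ is not valid. Otherwise $\Phi\ge-2\eta/3$ on the net, and the test holds. \qed

\subsection{An illustrative example}\label{sec-ex}

Take $m=2$ and $I_E(p)=\int p|\nabla^2u|^2$, where $u=\log p$. At $p=p_t$ this is $-2(\d^2/\d t^2)H(X_t)$. Here
\[
I_*(p)=\int p\,\big[(\Delta u)^2+2|\nabla^2u|^2+3|\nabla u|^4\big].
\]
Integration by parts gives
\[
\int p|\nabla u|^4=-\int p\,\big(|\nabla u|^2\Delta u+2\nabla u\cdot\nabla^2u\,\nabla u\big)
\le(\sqrt n+2)\int p|\nabla u|^2|\nabla^2u| .
\]
Hence $\int p|\nabla u|^4\le(\sqrt n+2)^2I_E(p)$, and $I_*\le30n\,I_E$. For the standard Gaussian, $I_E=n$ and $I_*=4n(n+2)$. So in both classes
\[
\frac1{30n}\le\lambda_n(E)\le\frac1{4(n+2)} .
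\]
Thus $C_1(2,n)$ is strict in each dimension, and the rate in Theorem~\ref{th-dim} is optimal.

\section{Proof of Lemma~\ref{lm-scale}}

In this section $L$ is fixed, and all constants may depend on it. They do not depend on $\ell$ or $M$ unless a subscript says so. For $v\in\V_L$ and $M\ge2$, put $v_t=v*\gamma_t$ and
\begin{align*}
\B(t)&=\int_{t|\xi|^2\ge1}e^{-t|\xi|^2/(2M)}|\xi|^{2m}|\hat v|^2\,\d\xi,\\
\RC(t)&=\int\min\big\{t|\xi|^2,(t|\xi|^2)^{-1}\big\}\,|\xi|^{2m}|\hat v|^2\,\d\xi .
\end{align*}
The quantity $\B(t)$ is the energy of $v$ in the block of scales between $\sqrt{t/M}$ and $\sqrt t$. The quantity $\RC(t)$ is the energy near one end of that block.

\begin{lemma}\label{lm-block}
Given $\delta>0$, one can compute $\ell$ and a constant $C_1$, and then for every $M\ge2$ numbers $D$ and $\eta>0$, such that the test $(L,\ell,D,\eta)$ implies
\begin{equation}\label{eq-block}
J(v_{t/M})-J(v_t)\ge-\delta\,\B(t)-C_1\RC(t)\qquad(v\in\V_L,\ t>0).
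\end{equation}
\end{lemma}

It is essential that $C_1$ does not depend on $M$. We prove the lemma in Sections~\ref{sec-low}--\ref{sec-lc} and sum over the blocks in Section~\ref{sec-sum}.

\subsection{Remove the low frequencies}\label{sec-low}

The substitution $(v,t)\mapsto(v(\rho\,\cdot),t/\rho^2)$ preserves $\V_L$ and multiplies every term of \eqref{eq-block} by $\rho^{2m-n}$. So we may assume that $t=\ell^4$. Write $\B=\B(t)$, $\RC=\RC(t)$ and $V=v_{t/M}$.

Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Split
\[
V=a+b,\qquad \hat a=\psi(t|\xi|^2)\hat V .
\]
Both $a$ and $b$ are Schwartz functions. Since $a$ is the convolution of the bounded function $V$ with a fixed kernel dilated to scale $\sqrt t=\ell^2$,
\begin{equation}\label{eq-sup}
|a|+|b|\le C,\qquad|\nabla^ja|\le C\ell^{-2}\quad(1\le j\le m+1),\qquad\|b\|_{C^{m+1}}\le C_{\ell,M}.
\end{equation}
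The transform $\hat a$ is supported in $t|\xi|^2\le2$, and $\hat b$ is supported in $t|\xi|^2\ge1$. Plancherel's theorem therefore gives
\begin{equation}\label{eq-L2}
\|\nabla^mb\|_2^2\le\B,\qquad
\|b\|_2^2+\|\nabla^{2m}a\|_2^2\le C_\ell\RC,\qquad
\|b\|_{H^{m+n+1}}^2\le C_{\ell,M}\B .
\end{equation}

Most errors will be bounded pointwise by
\[
W=N(b)+\sum_{j=0}^m|\nabla^jb|^2 .
\]
By \eqref{eq-GN} and \eqref{eq-L2},
\begin{equation}\label{eq-W}
\int W\le C\big(\|\nabla^mb\|_2^2+\|b\|_2^2\big)\le C\B+C_\ell\RC .
\end{equation}
Moreover,
\begin{equation}\label{eq-point}
\prod_{i=1}^r|\nabla^{j_i}b|\le CW\qquad\text{if } r\ge2,\quad 0\le j_i\le m,\quad\sum_ij_i\le2m .
\end{equation}
Indeed, $|\nabla^jb|\le CW^s$ for every $s\in[j/2m,1/2]$. Since $\sum_i j_i/2m\le1\le r/2$, the exponents can be chosen with sum $1$.

We first compare $J(a)$ with $J(v_t)$. We have $a-v_t=\Delta h$, where
\[
\hat h=|\xi|^{-2}\Big(e^{-t|\xi|^2/2}-\psi(t|\xi|^2)e^{-t|\xi|^2/(2M)}\Big)\hat v .
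\]
The bracket is a smooth function of $|\xi|^2$ that vanishes at $0$. So the multiplier is a Schwartz function, with bounds uniform in $M$. Let $a_s=v_t+s\Delta h$ for $0\le s\le1$. Then
\[
|h|+|a_s|\le C_\ell,\qquad\|\nabla^{m+1}h\|_2^2+\|\nabla^{m+1}a_s\|_2^2\le C_\ell\RC .
\]
The derivative $\frac{\d}{\d s}J(a_s)$ is a sum of integrals. Each integrand is a smooth function of $a_s$ times a product of derivatives of $a_s$ and $h$ of total order $2m+2$. The only possible factor of order greater than $m+1$ is a derivative of $h$ of order $m+2$. When it occurs, we integrate by parts once. All factors then have orders between $1$ and $m+1$, and \eqref{eq-prod} with $k=m+1$ gives
\begin{equation}\label{eq-a}
|J(a)-J(v_t)|\le C_\ell\RC .
\end{equation}

Next we compare $J(V)$ with $J(a)$. Expand
\[
\Pi_\beta(a+b)=\Pi_\beta(a)+P_\beta+R_\beta+\Pi_\beta(b),
\]
where $P_\beta$ is linear in $b$, and each term of $R_\beta$ has at least one factor from $a$ and at least two from $b$. Each term of $P_\beta$ also has a factor from $a$. Let
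\[
\Lambda=\sum_\beta\big[\phi_\beta'(a)\,b\,\Pi_\beta(a)+\phi_\beta(a)P_\beta\big].
\]
Then $G(V;V)-G(a;a)-\Lambda-G(V;b)$ equals
\[
\sum_\beta\Big(\big[\phi_\beta(V)-\phi_\beta(a)-\phi_\beta'(a)b\big]\Pi_\beta(a)
+\big[\phi_\beta(V)-\phi_\beta(a)\big]P_\beta+\phi_\beta(V)R_\beta\Big).
\]
By Taylor's formula, \eqref{eq-sup} and \eqref{eq-point}, this is at most $C\ell^{-2}W$ in absolute value.

Integration by parts gives $\int\Lambda=\int b\,\Theta$, where $\Theta$ is a sum of bounded functions of $a$ times products of derivatives of $a$ of total order $2m$. Applying \eqref{eq-prod} with $k=2m$ to $\Theta^2$ gives $\|\Theta\|_2\le C\|\nabla^{2m}a\|_2$. So $|\int\Lambda|\le C_\ell\RC$ by \eqref{eq-L2}. Together with \eqref{eq-a}, this proves
\begin{equation}\label{eq-high}
J(v_{t/M})-J(v_t)\ge\int G(V;b)-C\ell^{-2}\int W-C_\ell\RC .
\end{equation}

\subsection{Cut into cubes}

Tile $\R^n$ by the cubes $K_z=z+K$, $z\in y+\ell\Z^n$. Let $\Sigma$ be the union of their margins $K_z\setminus(z+[1,\ell-1]^n)$. By averaging, we can choose $y$ so that $\int_\Sigma W\le(2n/\ell)\int W$. Put
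\[
c_z=a(z),\qquad f_z=\chi(\cdot-z)\,b,\qquad
Y_z=\int_{K_z}G(V;b),\qquad e_z=\int_{K_z}(\ell^{-1}+\mathbf 1_\Sigma)W .
\]
Off the margin of $K_z$, we have $f_z=b$ and $|a-c_z|\le C/\ell$. On the margin, both $G(V;b)$ and $G(c_z+f_z;f_z)$ are bounded by $CW$, by Leibniz's rule and \eqref{eq-point}. Hence
\begin{equation}\label{eq-cube}
\Big|Y_z-\int_{K_z}G(c_z+f_z;f_z)\Big|\le Ce_z,\qquad\sum_ze_z\le\frac C\ell\int W .
\end{equation}
Sobolev's inequality on each cube and \eqref{eq-L2} give
\begin{equation}\label{eq-sob}
\sum_z\|b\|_{C^{m+1}(K_z)}^2\le C_{\ell,M}\B .
\end{equation}

This finishes the unrestricted case. The periodic extension of $f_z(z+\cdot)$ is smooth. By \eqref{eq-sup}, the test \eqref{eq-testU} applies to it and to $c_z$ once $D\ge C_{\ell,M}$. Summing over $z$ and using \eqref{eq-W} and \eqref{eq-high}--\eqref{eq-sob}, we get
\[
J(v_{t/M})-J(v_t)\ge-\big(C/\ell+C_{\ell,M}\,\eta\big)\B-C_\ell\RC .
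\]
Choose $\ell$ with $C/\ell\le\delta/2$. Then, given $M$, choose $\eta$ with $C_{\ell,M}\,\eta\le\delta/2$.

\subsection{Use the log-concave condition}\label{sec-lc}

Now $V$ is log-concave, and we may assume $v\ne0$, so that $V>0$. The functions $c_z+f_z$ need not be log-concave, so the preceding argument is not available. Let $\kappa\in(0,1)$ be a small number, chosen below. Call $K_z$ \emph{flat} if $|b|\le\kappa$ on $K_z$.

\medskip\noindent{\bf Flat cubes.}
Here $\|f_z\|_\infty\le\kappa$. By \eqref{eq-prod} with $k=m$, the monomials with three or more factors contribute at most $C\kappa\|\nabla^mf_z\|_2^2$ to $|\int G(c_z+f_z;f_z)|$. Replacing $\phi(c_z+f_z)$ by $\phi(c_z)$ in the quadratic part costs the same amount. By the first part of \eqref{eq-testL},
\[
\phi(c_z)\int Q(\nabla^mf_z)=\phi(c_z)\int Q(\xi^{\otimes m})|\hat f_z|^2\,\d\xi\ge0 .
\]
So, by \eqref{eq-cube},
\begin{equation}\label{eq-flat}
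Y_z\ge-Ce_z-C\kappa\int_{K_z}W .
\end{equation}

\medskip\noindent{\bf Other cubes.}
Let $S_z=\{x\in K_z:V(x)>r_0\}$, and let $K_z^*$ be the cube of side $3\ell$ concentric with $K_z$. Put $\kappa'=\min(\kappa,r_0)/16$. By \eqref{eq-sup}, we may take $\ell$ so large that $|a-c_z|\le\kappa'$ on $K_z^*$. We claim that, if $K_z$ is not flat,
\begin{equation}\label{eq-vol}
|S_z|\le3(\kappa')^{-2}\int_{K_z^*}b^2 .
\end{equation}

Call a point of $K_z^*$ \emph{good} if $|b|\le\kappa'$ there, and \emph{bad} otherwise. At good points $|V-c_z|\le2\kappa'$. It suffices to show that the bad points have volume at least $|S_z|/3$. If $c_z\le r_0/2$, every point of $S_z$ is bad.

Suppose that $c_z>r_0/2$. Pick $x\in K_z$ with $|b(x)|>\kappa$. For $h\in[-\ell/2,\ell/2]^n$, the points $x-h$, $x+h$ and $x+2h$ lie in $K_z^*$, and log-concavity gives
\[
\sqrt{V(x-h)V(x+h)}\le V(x)\le\frac{V(x+h)^2}{V(x+2h)} .
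\]
If all three points were good, then, since $2\kappa'\le c_z/2$,
\[
c_z-2\kappa'\le V(x)\le\frac{(c_z+2\kappa')^2}{c_z-2\kappa'}\le c_z+14\kappa' .
\]
This would give $|b(x)|\le15\kappa'<\kappa$, a contradiction. So for every $h$ one of the three points is bad. The bad points therefore have volume at least $\ell^n/3\ge|S_z|/3$, which proves \eqref{eq-vol}.

On such a cube we use the log-concave function $q_z=\chi(\cdot-z)\,\Xi_L(V)$. The integrands of $Y_z$ and $I(q_z)$ both vanish outside $S_z$. Off the margin they are $G(V;b)$ and $G(V;V)$. Every term of their difference contains a derivative of $a$, so the difference is at most $C\ell^{-2}(1+W)$. On the margin each integrand is bounded by $C(1+W)$, because $\chi N(\log\chi)\le C$ and $\Xi_L(V)N(\log\Xi_L(V))\le CN(V)$. Therefore
\begin{equation}\label{eq-nonflat}
|Y_z-I(q_z)|\le C\,(e_z+|S_z|).
\end{equation}

If $S_z$ is empty, then $q_z=0$. Otherwise take $x_1\in S_z$. With $s=t/M$, the Cauchy--Schwarz inequality gives, for all $x$,
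\begin{equation}\label{eq-harnack}
V(x_1)^2\le V(x)\int v(x')\frac{\gamma_s(x_1-x')^2}{\gamma_s(x-x')}\,\d x'\le e^{L+2}\,e^{|x-x_1|^2/s}\,V(x).
\end{equation}
So $V\ge1/C_{\ell,M}$ on $K_z$, and the concave function $w=\log V$ satisfies $\|w\|_{C^{m+1}(K_z)}\le C_{\ell,M}$. Taking this bound as $D$, the second part of \eqref{eq-testL} gives $I(q_z)\ge-\eta$. By \eqref{eq-sob}, at most $\kappa^{-2}C_{\ell,M}\B$ cubes are not flat.

\medskip\noindent{\bf Summation over cubes.}
The cubes $K_z^*$ have bounded overlap. By \eqref{eq-vol} and \eqref{eq-L2}, the sum of $|S_z|$ over the cubes that are not flat is at most $C_{\kappa,\ell}\RC$. Adding \eqref{eq-flat} and \eqref{eq-nonflat} over the respective cubes, and using \eqref{eq-W}, \eqref{eq-high} and \eqref{eq-cube}, we obtain
\[
J(v_{t/M})-J(v_t)\ge-\big(C\kappa+C/\ell+\kappa^{-2}C_{\ell,M}\,\eta\big)\B-C_{\kappa,\ell}\RC .
\]
Choose $\kappa$, then $\ell$, and then, given $M$, choose $\eta$, so that each of the three terms in the bracket is at most $\delta/3$. Lemma~\ref{lm-block} is proved. \qed

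\subsection{Sum over the blocks}\label{sec-sum}

Apply Lemma~\ref{lm-block} with $\delta/4$ in place of $\delta$. Choose $M\ge2$ with $2C_1/\log M\le\delta/4$, and then $D$ and $\eta$. For $\theta>0$, let $t_k=\theta M^{-k}$, $k\in\Z$.

For fixed $\xi\ne0$, list the numbers $t_k|\xi|^2$ that are at least $1$ in increasing order. They are at least $1,M,M^2,\dots$ respectively. Since $1+\sum_{i\ge0}e^{-M^i/2}\le3$,
\[
\sum_k\B(t_k)\le3\|\nabla^mv\|_2^2 .
\]
Also
\[
\int_{t_*/M}^{t_*}\sum_k\RC(\theta M^{-k})\frac{\d\theta}\theta=\int_0^\infty\RC(t)\frac{\d t}t=2\|\nabla^mv\|_2^2 .
\]
So for some $\theta\in[t_*/M,t_*]$ we have $\sum_k\RC(t_k)\le2\|\nabla^mv\|_2^2/\log M$. For this $\theta$, the errors in \eqref{eq-block} at all the times $t_k$ add up to at most $\delta\|\nabla^mv\|_2^2$.

Finally, $J(v_t)\to J(v)$ as $t\to0$. For large $t$ we have $v_t\le r_0$, and so $J(v_t)=0$. Summing \eqref{eq-block} over all $k$ gives \eqref{eq-scale1}, and summing over $k\ge0$ gives \eqref{eq-scale2}. \qed

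\section{Proof of Theorem~\ref{th-dim}}

In this section the constants do not depend on the dimension. Write $p=p_t=e^u$. If $E$ is a contraction form, then $E/p^{2m}$ is a linear combination of complete contractions of tensors $\nabla^{j_1}u\otimes\dots\otimes\nabla^{j_r}u$ with $\sum_ij_i=2m$. A \emph{loop} is a contracted pair of indices that belong to the same factor.

\begin{lemma}\label{lm-loop}
For a contraction form $E$, the polynomial $F$ in Lemma~\ref{lm-normal} can be taken to be a combination of complete contractions without loops, the same in all dimensions. Moreover $|I_E(p_t)|\le C(E)\,I_*(p_t)$ in all dimensions.
\end{lemma}

\begin{proof}
Integrate by parts one of the two derivatives of a loop. It falls on another factor, or on $p$, where it creates a new factor $\nabla u$. In each resulting term the number of loops has dropped by one. Repeating this removes all loops.

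In a contraction without loops, every $j_i$ is at most $m$. Contracting two factors along all their common indices gives a tensor whose norm is at most the product of their norms, and it creates no loop. By induction, the contraction is bounded by $\prod_i|\nabla^{j_i}u|\le N(u)$. Now apply Lemma~\ref{lm-normal}(b).
\end{proof}

Let $k\le n$. If $p$ is in the class on $\R^k$, then for large $s$ the density $p(x)\gamma_s(x')$, $x'\in\R^{n-k}$, is in the class on $\R^n$. As $s\to\infty$, all terms with a derivative in $x'$ tend to zero. Thus $\lambda_n(E)\le\lambda_k(E)$.

For the other inequality, let $E'=E-\lambda_k(E)E_*$. This form is valid in dimension $k$. By Lemma~\ref{lm-loop}, its coefficients are bounded by $C(E)$. Let $F$ be its representation without loops, and let $p=e^u$ be in the class on $\R^n$.

Let $\Gamma$ be the $n\times k$ matrix with columns $g_1/\sqrt k,\dots,g_k/\sqrt k$, where the $g_i$ are independent standard Gaussian vectors. It has rank $k$ almost surely. For almost every $x$ orthogonal to its range, the function $q(z)=p(x+\Gamma z)$ on $\R^k$ is admissible, by Fubini's theorem. It is log-concave if $p$ is. So $\int qF(\log q)\,\d z\ge0$ by Lemma~\ref{lm-normal}(c). Integrating over $x$, we obtain
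\begin{equation}\label{eq-slice}
\int_{\R^n}p\,F_\Gamma(u)\ge0 ,
\end{equation}
where $F_\Gamma$ is obtained from $F$ by contracting each pair of indices with $\Gamma\Gamma^T$ in place of $\Id$.

We take the expectation of \eqref{eq-slice}. Since $\Gamma\Gamma^T=\frac1k\sum_ig_ig_i^T$,
\[
\E\prod_{e=1}^m(\Gamma\Gamma^T)_{a_eb_e}
=\frac1{k^m}\sum_{i_1,\dots,i_m=1}^k\E\prod_{e=1}^m(g_{i_e})_{a_e}(g_{i_e})_{b_e}.
\]
If the $i_e$ are distinct, the summand is $\prod_e\delta_{a_eb_e}$. The proportion of other tuples is at most $\binom m2/k$. For each of them, Wick's formula writes the summand as a sum of at most $(2m-1)!!$ products of Kronecker symbols. Hence $\E F_\Gamma-F$ is a combination of complete contractions, and the absolute values of its coefficients add up to at most $C(E)/k$. Lemma~\ref{lm-loop} and \eqref{eq-slice} give $I_{E'}(p)\ge-(C(E)/k)\,I_*(p)$. That is, $\lambda_n(E)\ge\lambda_k(E)-C(E)/k$.

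To compute $\lambda_\infty(E)$ within $2\eps$, take $k\ge C(E)/\eps$ and apply Theorem~\ref{th-main} in dimension $k$. \qed

\begin{remark}
If $E$ is rational and $\lambda_\infty(E)>0$, a finite computation in a single dimension proves the inequality in all dimensions. This does not apply to $E_{1,m,n}$ itself. On the standard Gaussian its integral is proportional to $n$, while $I_*\ge n^m$, so its dimension-free constant is at most zero.
\end{remark}

\section{Proof of Theorem~\ref{th-A}}

Let $E$ be any strictly valid rational form, and put
\[
\nu=\inf\{I(p_t):\ p_t\text{ in the class},\ \Cov(p_t)=\Id\}.
\]
For $E=E_{1,m,n}$, dilation gives $A(m,n)=2\nu/(n(m-1)!)$. So it suffices to compute $\nu$.

First use Theorem~\ref{th-main} to find a positive rational lower bound for $\lambda_n(E)$. The constants below may depend on it. By Lemma~\ref{lm-normal} and Fatou's lemma,
\begin{equation}\label{eq-coerc}
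\NN(q)\le C\,I(q)
\end{equation}
for all admissible $q$ in the class. The standard Gaussian shows that $\nu\le C$.

\subsection{Relax the covariance constraint}

\begin{lemma}\label{lm-cov}
Let $q$ be a compactly supported admissible probability density in the class, and let $0<\rho\le1/4$. Assume that $\Cov(q)\preceq(1+\rho)\Id$. In the log-concave class, assume also that $\Cov(q)\succeq(1-\rho)\Id$. Then $I(q)\ge\nu-C\rho$.
\end{lemma}

\begin{proof}
If $\Cov(q)=\Id$, then $I(q*\gamma_t)\ge(1+t)^{-m}\nu$ by dilation, and $I(q)\ge\nu$ follows.

In the unrestricted class, we first replace $q$ by a mixture of translates of $q$ with disjoint supports. This does not change $I$. Let $\zeta_i$ be orthonormal eigenvectors of $(1+\rho)\Id-\Cov(q)$, with eigenvalues $\mu_i\ge0$. Translate by $\pm R\zeta_i$ with probability $\mu_i/(2R^2)$ each, and by $0$ otherwise, where $R$ is large. The mixture has covariance $(1+\rho)\Id$.

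In both classes, a linear map within $C\rho$ of the identity now makes the covariance equal to $\Id$. It changes $I$ by at most $C\rho\,\NN(q)$. By \eqref{eq-coerc}, $\nu\le(1+C\rho)I(q)$, which gives the claim.
\end{proof}

\subsection{Construct a regular competitor}

Let $\eps>0$ be small, with $1/\eps$ an integer. Take a centered $p=p_t=e^u$ in the class with $\Cov(p)=\Id$ and $I(p)\le\nu+\eps$. By \eqref{eq-coerc}, $\NN(p)\le C$.

We have $\int p|u|\le C$. Indeed, Stam's inequality~\cite{Stam} gives
\[
\int pu\le\frac n2\log\Big(\frac1{2\pi en}\int p|\nabla u|^2\Big)\le C,
\]
and $p\max(-u,0)\le p|x|^2+e^{-|x|^2/2}$ holds pointwise.

Choose an integer $L\in[1/\eps,2/\eps)$ such that the integral of $pN(u)$ over $\{L\le|u|\le L+1\}$ is at most $C\eps$. The functions
\[
q_+=e^{L+1+\tau_-(u-L-1)},\qquad q_-=e^{-L-1+\tau_+(u+L+1)}
\]
are admissible and in the class, so $I(q_\pm)\ge0$. Outside $\{L\le|u|\le L+1\}$, the integrands of $I(q_-)$, $I(\Xi_L(p))$ and $I(q_+)$ add up to $pF(u)$. Inside that set, all four are bounded by $CpN(u)$. Hence
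\[
I(\Xi_L(p))\le\nu+C\eps,\qquad\|p-\Xi_L(p)\|_1\le\int_{\{|u|>L\}}p\le C\eps .
\]

Let $v=\Xi_{L+1}(p)\in\V_L$. Then $J(v)=I(\Xi_L(p))$, $\|\nabla^mv\|_2^2\le C_L$ and $\|\nabla v\|_1\le C_L$. In particular $\|v*\gamma_\theta-v\|_1\le C_L\sqrt\theta$. Since $E$ is valid, all tests hold. Apply \eqref{eq-scale2} with $\delta$ and $t_*\le\eps$ small in terms of $\eps$ and $L$. We obtain $\theta$ in a computable interval $[t_*/M,t_*]$ such that $V=v*\gamma_\theta$ and $q=\Xi_L(V)$ satisfy
\[
I(q)\le\nu+C\eps,\qquad\|q-p\|_1\le C\eps,\qquad q\le V\le p*\gamma_\theta .
\]
Thus $q$ has mass $1-O(\eps)$, and its normalization has covariance at most $(1+C\eps)\Id$. In the log-concave class, the fourth moments of $p$ and $p*\gamma_\theta$ are at most $C$, by the equivalence of moments for log-concave laws. The Cauchy--Schwarz inequality then shows that this covariance is within $C\sqrt\eps$ of $\Id$.

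\subsection{Compute \texorpdfstring{$\nu$}{nu}}

Chebyshev's inequality gives
\[
V(x)\le p*\gamma_\theta(x)\le(2\pi\theta)^{-n/2}\big(4n|x|^{-2}+e^{-|x|^2/(8\theta)}\big).
\]
So we can compute an integer $R$ such that $V\le r_0/2$ outside the interior of $\Omega=[-R,R]^n$. Since $q\ne0$, we have $V>r_0$ somewhere in $\Omega$. By \eqref{eq-harnack} with $s=\theta$, the function $w=\log V$ has a computable bound in $C^{m+1}(\Omega)$. Both $R$ and this bound depend on $p$ only through $L$. Thus
\begin{equation}\label{eq-cand}
q=\mathbf 1_\Omega\,\Xi_L(e^w),\qquad w<-L-1\text{ on }\partial\Omega,
\end{equation}
and the boundary inequality holds with margin $\log2$.

As in Section~\ref{sec-finite}, we can replace $w$ by a member of a computable finite set of rational polynomials, concave in the log-concave class. We can do so while keeping the boundary inequality, and while changing $I(q)$, the mass and the first two moments by at most $\eps$. Conversely, every such polynomial that satisfies the boundary inequality defines, through \eqref{eq-cand}, a compactly supported admissible function in the class.

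The algorithm runs through the finitely many values of $L$ and the corresponding polynomials. It keeps those $q$ for which numerical integration certifies that $\int q\ge1/2$ and that $q/\int q$ satisfies the hypotheses of Lemma~\ref{lm-cov} with $\rho=C\sqrt\eps$. For a suitable computable $C$, the function constructed above meets these conditions with a known margin. So it is kept at a computable precision, and the least value of $I(q)/\int q$ among the kept functions is at most $\nu+C\eps$. By Lemma~\ref{lm-cov}, that value is at least $\nu-C\sqrt\eps$. This computes $\nu$ to any accuracy. \qed

\section{Conclusion}

For every $m\ge2$ and $n\ge1$, with or without the log-concave condition, the best constant $\lambda_n(E)$ of a rational differential form is computable. So is the dimension-free constant of a rational contraction form, and so is the factor $A(m,n)$ when $C_1(m,n)$ is strict. A strictly valid inequality therefore has a finite proof that can be found automatically, whether or not it has a sum of squares representation.

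There are two limitations. First, the procedure does not prove an inequality with $\lambda_n(E)=0$, and it cannot certify the exact value $A(m,n)=1$ in McKean's conjecture. The latter would need a separate analysis near the Gaussian. Second, the parameters in Lemma~\ref{lm-scale} are enormous. We have not run the procedure, and we claim no new individual case of the three conjectures. It would be useful to have a hierarchy of semidefinite programs with the same guarantee whose first levels are small enough to solve.

\end{document}
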